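# Clock Rigidity of Generically Placed Sensor Networks: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clock rigidity asks whether one round of bidirectional timestamp measurements determines the affine clocks of a network, up to a common shift and scaling. The main theorem of Wen, Schoof, and Chapman states that, for generic clocks, this happens if and only if the graph is generically bearing rigid in $\mathbb R^2$ with a redundant edge. The "only if" part is false, as a seven-node example shows. We give a short proof of a corrected theorem: for almost all sensor positions in dimension at least two, every sending schedule, and almost all clocks, a network is infinitesimally clock rigid if and only if its graph contains two edge-disjoint spanning trees. Under the same genericity, the original "if" part follows, and the original equivalence holds among generically bearing rigid graphs. A four-node example shows that the restriction on positions cannot be dropped.

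## I. Introduction

Time-of-arrival (TOA) ranging compares readings of different clocks, each with an unknown skew and offset. It is therefore useful to know which communication graphs allow these parameters to be recovered from the timestamps.

Wen, Schoof, and Chapman [1] formulated this question as a rigidity problem. Their main result [1, Theorem 26] assumes that each node broadcasts once and never receives two messages simultaneously. It asserts that, for generic clocks, infinitesimal clock rigidity is equivalent to the following condition.

> **(L)** The graph is generically bearing rigid in $\mathbb R^2$ and has at least one redundant edge.

Their argument builds an auxiliary bearing framework with one new vertex per edge and analyzes it by Henneberg operations. We know of no other proof.

**That equivalence is false, so it cannot be proved as stated.** Two copies of $K_4$ sharing a vertex form a clock rigid network that violates (L); see Example 9. The other implication, which is the one announced in the abstract of [1], needs care. In [1, Definition 15] a clock configuration is called generic when it makes the framework rigid, so the content of that implication is that such configurations exist. For special sensor positions they do not; see Example 10.

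In this paper we prove the exact characterization for almost all positions and clocks (Theorem 5), and deduce the valid part of the original statement (Corollary 8). The key step is to express each clock variation in global time. The clock rigidity matrix then becomes two copies of the incidence matrix, one of them with weighted rows, and a single determinant expansion gives the criterion. The proof needs no auxiliary graph, Henneberg operations, Laman's theorem, or assumptions on the devices. It uses no result of [1].

The tools have earlier sources. The expansion in Lemma 3 is Whiteley's argument for frames and unions of graphic matroids [2], also used for direction networks in [3]. The link between planar rigidity and pairs of spanning trees in Lemma 7 goes back to Lovász and Yemini [4] and Recski [5]. Cros *et al.* [6], [7] studied clocks with offsets only. They combined a Laplace expansion with the linear independence of products of distances, and suggested reusing the technique for the joint problem of [1]. Lemma 4 is a form of their independence lemma, proved here without field extensions. Our contribution is the reduction of clock rigidity to these tools, the corrected theorem, and the counterexamples.

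Section II proves the characterization. Section III derives the valid part of [1, Theorem 26] and gives the counterexamples. Section IV shows that (L) is the correct generic condition for the joint position and clock problem in the plane.

*Notation:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and $m$ edges. Edges are written $ij$ or indexed by $k$. The matrix $H\in\mathbb R^{m\times(n-1)}$ is an oriented incidence matrix of $\mathcal G$ with the column of node $n$ deleted, and $H_A$ consists of its rows in $A\subseteq\mathcal E$. For $p\in\mathbb R^{dn}$, $\ell(p)$ is the vector of edge lengths $\|p_i-p_j\|$. The matrix $J$ is the quarter turn of the plane. "Almost all" refers to Lebesgue measure. We use the standard fact that a real analytic function on a connected open set is either identically zero or nonzero almost everywhere. Statement numbers in [1] refer to its arXiv version.

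## II. Clock Rigidity

We use the model of [1]. Node $i$ has clock $\varphi_i=[\alpha_i,\beta_i]^T$ with $\alpha_i>0$, and its local reading $T$ corresponds to global time $\alpha_iT+\beta_i$. Along each edge, one message travels in each direction. The message from $i$ to $j$ is sent at local time $T^i_{(i,j)}$ and received at local time $T^j_{(i,j)}$, where

$$
\alpha_jT^j_{(i,j)}+\beta_j=\alpha_iT^i_{(i,j)}+\beta_i+d_{ij}/c. \tag{1}
$$

Here $d_{ij}=d_{ji}$ is the distance and $c$ is the signal speed. The clocks $\varphi$, the sending timestamps $T_s$, and the distances $d_{in}=(d_{ij})$ thus determine all receiving timestamps. For sensors at positions $p$, we have $d_{in}=\ell(p)$.

Put $\overline T^i_{ij}=\frac12\big(T^i_{(i,j)}+T^i_{(j,i)}\big)$. An *infinitesimal clock variation* is a vector $\delta\varphi$ satisfying

$$
\overline T^i_{ij}\,\delta\alpha_i+\delta\beta_i=\overline T^j_{ij}\,\delta\alpha_j+\delta\beta_j\qquad(ij\in\mathcal E). \tag{2}
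$$

The matrix of this system is the clock rigidity matrix. A variation is *trivial* if $\delta\varphi_i=\lambda\varphi_i+[0,\mu]^T$ for all $i$, with common $\lambda,\mu\in\mathbb R$.

**Definition 1 ([1]).** The framework $(\mathcal G,\varphi)$ is *infinitesimally clock rigid* if (2) has only trivial solutions.

By (1), both ends of an edge have the same mean timestamp in global time:

$$
\gamma_{ij}:=\alpha_i\overline T^i_{ij}+\beta_i=\alpha_j\overline T^j_{ij}+\beta_j=\tau_{ij}(\varphi)+\frac{d_{ij}}{2c}, \tag{3}
$$

where

$$
\tau_{ij}(\varphi)=\tfrac12\big(\alpha_iT^i_{(i,j)}+\beta_i+\alpha_jT^j_{(j,i)}+\beta_j\big).
$$

For fixed $T_s$, the map $\tau$ is linear in $\varphi$. The first lemma shows that rigidity depends only on $\gamma$. For any $\gamma\in\mathbb R^m$, define

$$
M(\gamma)=\big[\,\operatorname{diag}\{\gamma_k\}H\quad H\,\big]\in\mathbb R^{m\times(2n-2)}.
$$

**Lemma 2.** *With $\gamma$ given by (3), $(\mathcal G,\varphi)$ is infinitesimally clock rigid if and only if the system*

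$$
\gamma_{ij}(a_i-a_j)+(b_i-b_j)=0\qquad(ij\in\mathcal E) \tag{4}
$$

*forces $a$ and $b$ to be constant. For any $\gamma$, this property of (4) is equivalent to $\operatorname{rank}M(\gamma)=2n-2$.*

*Proof.* Since $\alpha_i>0$, we can write uniquely $\delta\varphi_i=a_i\varphi_i+[0,b_i]^T$. By (3), the two sides of (2) become $a_i\gamma_{ij}+b_i$ and $a_j\gamma_{ij}+b_j$, which gives (4). The variation is trivial exactly when $a$ and $b$ are constant. Subtracting constants, we may impose $a_n=b_n=0$, and then the matrix of (4) is $M(\gamma)$. ∎

For $F\subseteq\mathcal E$ with $|F|=2n-2$, let $P_F(\gamma)$ be the minor of $M(\gamma)$ on the rows $F$.

**Lemma 3.** *The polynomial $P_F$ has degree at most one in each variable. It is nonzero if and only if $F$ is the union of two edge-disjoint spanning trees.*

*Proof.* Laplace expansion along the first $n-1$ columns gives

$$
P_F(\gamma)=\sum_{A\subset F,\ |A|=n-1}\pm\det H_A\,\det H_{F\setminus A}\prod_{k\in A}\gamma_k .
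$$

Different sets $A$ give different monomials, so no terms cancel. Moreover, $\det H_A\ne0$ exactly when $(\mathcal V,A)$ is connected, that is, when $A$ is a spanning tree. ∎

The distances between points in $\mathbb R^d$ are in general algebraically dependent, so they cannot be treated as free variables. However, they satisfy no relation of the kind that occurs in Lemma 3.

**Lemma 4.** *Let $d\ge2$, and let $P\ne0$ be a real polynomial in variables $x_k$, $k\in\mathcal E$, of degree at most one in each. Then $P(\ell(p))\ne0$ for almost all $p\in\mathbb R^{dn}$.*

*Proof.* Let $U$ be the set of configurations of $n$ distinct points. It is the complement of finitely many subspaces of codimension $d\ge2$, so it is open, connected, and of full measure. Since $P\circ\ell$ is analytic on $U$, it suffices to show that it is not identically zero there.

We use induction on the number of variables occurring in $P$. The constant case is clear. Otherwise write $P=A+x_{ij}B$, where $B\neq0$ and neither $A$ nor $B$ involves $x_{ij}$. By induction, choose $p\in U$ with $B(\ell(p))\ne0$ and no three points collinear.

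Move node $i$ along the line $p_j+su$, $s\in\mathbb R$, where $u=(p_i-p_j)/\|p_i-p_j\|$. This line meets no third node. Hence $A$ and $B$, evaluated at the edge lengths, become analytic functions $A(s)$ and $B(s)$ on all of $\mathbb R$, with $B(s)\not\equiv0$.

If $P\circ\ell$ vanished on $U$, then $A(s)+|s|B(s)=0$ for $s\ne0$. Each of the analytic functions $A(s)\pm sB(s)$ would vanish on a half-line, and hence everywhere. Their difference gives $B(s)\equiv0$, a contradiction. ∎

We can now prove the characterization.

**Theorem 5 (Main result).** *Let $d\ge2$.*

(a) *If $\mathcal G$ does not contain two edge-disjoint spanning trees, then $(\mathcal G,\varphi)$ is not infinitesimally clock rigid for any $d_{in}$, $T_s$, and $\varphi$.*

(b) *If $\mathcal G$ contains two edge-disjoint spanning trees, then almost every $p\in\mathbb R^{dn}$ has the following property. With $d_{in}=\ell(p)$ and any $T_s$, the framework $(\mathcal G,\varphi)$ is infinitesimally clock rigid for almost all $\varphi$.*

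*Proof.* (a) By Lemma 3, $M(\gamma)$ has no nonzero minor of order $2n-2$. Apply Lemma 2.

(b) Let $F$ be the union of the two trees. By Lemmas 3 and 4, $P_F(\ell(p)/2c)\ne0$ for almost all $p$. Fix such a $p$ and any $T_s$. Then

$$
Q(\varphi)=P_F\big(\tau(\varphi)+\ell(p)/2c\big)
$$

is a polynomial on $\mathbb R^{2n}$ with $Q(0)\ne0$. Thus $Q(\varphi)\ne0$ for almost all clock configurations, and these are rigid by (3) and Lemma 2. ∎

The proof of (b) applies to every distance vector with $P_F(d_{in}/2c)\ne0$. It therefore also covers almost all $d_{in}$ when the distances are regarded as free parameters, as in [1]. Since $T_s$ is arbitrary, broadcast schedules are included.

## III. Connection to Bearing Rigidity

Let $q_1,\dots,q_n\in\mathbb R^2$, with $q_i\ne q_j$ on edges. An *infinitesimal bearing motion* of $(\mathcal G,q)$ is a vector $u$ such that $u_i-u_j$ is parallel to $q_i-q_j$ on every edge:

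$$
(q_i-q_j)^TJ(u_i-u_j)=0\qquad(ij\in\mathcal E). \tag{5}
$$

**Definition 6 ([1], [8], [9]).** The framework $(\mathcal G,q)$ is *infinitesimally bearing rigid* if every solution of (5) has the form $u_i=\lambda q_i+w$. The graph is *generically bearing rigid* in $\mathbb R^2$ if this holds for some $q$. An edge $e$ is *redundant* if $\mathcal G-e$ is still generically bearing rigid.

Infinitesimal bearing rigidity says that (5) has its largest possible rank, $2n-3$. The minors of (5) are polynomials in $q$, so if one $q$ attains this rank, almost all do. An edge outside a row basis is then redundant. Hence

$$
\text{(L)}\iff \mathcal G\text{ is generically bearing rigid in }\mathbb R^2\text{ and }m\ge2n-2. \tag{6}
$$

The connection to clocks is that (4) prescribes the slope $-\gamma_{ij}$ for the segment between $(a_i,b_i)$ and $(a_j,b_j)$.

**Lemma 7.** *A graph satisfying (L) contains two edge-disjoint spanning trees.*

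*Proof.* Let $e$ be redundant. Choose points $q_i=(x_i,y_i)$ with distinct $x_i$ such that $(\mathcal G-e,q)$ is infinitesimally bearing rigid. Let $\sigma_{ij}=(y_i-y_j)/(x_i-x_j)$, and set

$$
\gamma_k=-\sigma_k\quad(k\ne e),\qquad \gamma_e=1-\sigma_e .
$$

The equations (4) for $k\ne e$ say that $u_i=(a_i,b_i)$ is a bearing motion of $(\mathcal G-e,q)$. Therefore $u_i=\lambda q_i+w$. The equation for $e=ij$ now reads $\lambda(x_i-x_j)=0$, so $\lambda=0$ and $a,b$ are constant. By Lemma 2, some $P_F(\gamma)$ is nonzero, and Lemma 3 gives the trees. ∎

The next corollary is the valid part of [1, Theorem 26].

**Corollary 8.** *Let $d\ge2$.*

(a) *If $\mathcal G$ satisfies (L), then for almost all $p\in\mathbb R^{dn}$, every $T_s$, and almost all $\varphi$, the framework $(\mathcal G,\varphi)$ is infinitesimally clock rigid.*

(b) *If $(\mathcal G,\varphi)$ is infinitesimally clock rigid and $\mathcal G$ is generically bearing rigid in $\mathbb R^2$, then $\mathcal G$ satisfies (L).*

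*Proof.* Part (a) follows from Lemma 7 and Theorem 5(b). In (b), Lemma 2 gives $m\ge2n-2$, so (6) applies. ∎

Two examples show that neither the bearing rigidity hypothesis in (b) nor the restriction on $p$ in (a) can be removed. Both use the following calculation.

Consider $K_4$ on the nodes $1,i,j,l$, and normalize $a_1=b_1=0$ in (4). The edges at node 1 give $b_v=-\gamma_{1v}a_v$ for $v=i,j,l$. The edge $ij$ then gives

$$
(\gamma_{ij}-\gamma_{1i})a_i=(\gamma_{ij}-\gamma_{1j})a_j,
$$

and similarly for $jl$ and $li$. This $K_4$ is thus infinitesimally clock rigid exactly when the determinant

$$
\begin{aligned}
\Delta_{ijl}={}&(\gamma_{ij}-\gamma_{1i})(\gamma_{jl}-\gamma_{1j})(\gamma_{li}-\gamma_{1l})\\
&-(\gamma_{ij}-\gamma_{1j})(\gamma_{jl}-\gamma_{1l})(\gamma_{li}-\gamma_{1i})
\end{aligned}\tag{7}
$$

is nonzero.

**Example 9 (Condition (L) is not necessary).** Let $\mathcal G$ be the union of the complete graphs on $\{1,2,3,4\}$ and $\{1,5,6,7\}$. For any $q$, set $u_i=q_i-q_1$ on the first block and $u_i=0$ on the second. This is a nontrivial bearing motion, so $\mathcal G$ violates (L).

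Choose units with $c=1$, and take

$$
p_1=(0,0),\quad p_2=(3,0),\quad p_3=(3,4),\quad p_4=(0,4),
$$

with $p_{i+3}=-p_i$ for $i=2,3,4$. Let every clock be $[1,0]^T$, and let node $i$ broadcast at time $10(i-1)$. Flight times are at most 5, so no node receives two messages simultaneously. The device assumptions of [1] therefore hold.

By (3), $2\gamma_{ij}=10(i+j-2)+d_{ij}$, and (7) gives

$$
\begin{aligned}
8\Delta_{234}&=21\cdot28\cdot11-9\cdot19\cdot32=996,\\
8\Delta_{567}&=51\cdot58\cdot41-39\cdot49\cdot62=2796.
\end{aligned}
$$

Every solution of (4) is thus constant on each block. The blocks share node 1, so the solution is constant on $\mathcal V$. Hence $(\mathcal G,\varphi)$ is infinitesimally clock rigid, and $\varphi$ is generic in the sense of [1]. This contradicts [1, Theorem 26].

The example does not depend on these particular numbers. Each $K_4$ splits into two spanning paths, so Theorem 5(b) gives rigidity for almost all positions and clocks.

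The faulty step in [1] is the reversal of the Henneberg operations at the end of the proof of its Lemma 21. Undoing an edge split requires a suitable choice of the edge to be restored, whereas that proof prescribes the edge in advance.

**Example 10 (Generic clocks alone are not enough).** The graph $K_4$ satisfies (L). Place nodes $2,3,4$ at the corners of an equilateral triangle of circumradius 1, and node 1 at its center. Then $d_{ij}=r_i+r_j$, where $r_2=r_3=r_4=\sqrt3/2$ and $r_1=1-\sqrt3/2$.

Take any clocks and any broadcast schedule. Let $t_i$ be the global sending time of node $i$, and put $s_i=t_i+r_i/c$. By (3), $2\gamma_{ij}=s_i+s_j$. Both products in (7) equal

$$
\tfrac18(s_2-s_1)(s_3-s_1)(s_4-s_1),
$$

so $\Delta_{234}=0$. No clock configuration makes this network infinitesimally clock rigid under broadcasting.

## IV. Joint Rigidity

Condition (L) does give a generic characterization when planar positions are unknown as well. Let $p\in\mathbb R^{2n}$ consist of distinct points, and let $d_{in}=\ell(p)$. Linearizing (1) with all timestamps fixed gives, for each of the $2m$ ordered pairs of neighbors,

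$$
\frac{(p_i-p_j)^T(\delta p_i-\delta p_j)}{c\,d_{ij}}
=T^j_{(i,j)}\delta\alpha_j+\delta\beta_j-T^i_{(i,j)}\delta\alpha_i-\delta\beta_i. \tag{8}
$$

The *trivial* solutions form a five-dimensional space. It is spanned by the two translations and the rotation of $p$, the common shift of $\beta$, and the scaling $(\delta p,\delta\varphi)=(p,\varphi)$.

**Definition 11 ([1]).** The network is *infinitesimally joint rigid* if (8) has only trivial solutions.

The proof below follows the decoupling argument of [1, Theorems 35 and 36], with Corollary 8 supplying clock rigidity.

**Theorem 12.** *For almost all $p\in\mathbb R^{2n}$, every $T_s$, and almost all $\varphi$, the network is infinitesimally joint rigid if and only if $\mathcal G$ satisfies (L).*

*Proof.* When $\delta\varphi=0$, system (8) says that $u_i=J\delta p_i$ is a bearing motion of $(\mathcal G,p)$. The variation is trivial exactly when $u_i=\lambda p_i+w$ for some $\lambda,w$.

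(Necessity) By this observation, joint rigidity implies that $(\mathcal G,p)$ is infinitesimally bearing rigid. Counting equations in (8) gives $2m\ge4n-5$, so $m\ge2n-2$. Now apply (6).

(Sufficiency) For the stated parameters, $(\mathcal G,p)$ is infinitesimally bearing rigid, and $(\mathcal G,\varphi)$ is infinitesimally clock rigid by Corollary 8(a). Subtracting the equations (8) for $(i,j)$ and $(j,i)$ gives (2), so $\delta\varphi$ is trivial. After subtracting a scaling and a shift, we may assume $\delta\varphi=0$. The opening observation then shows that the variation is trivial. ∎

Thus the equivalence of (a) and (c) in [1, Theorem 36] holds generically. Its statement (b), clock rigidity, is strictly weaker by Example 9.

## V. Conclusion

For almost all positions in dimension at least two and almost all clocks, infinitesimal clock rigidity under bidirectional communication is equivalent to the existence of two edge-disjoint spanning trees. In this generic setting, bearing rigidity with a redundant edge is sufficient for clock rigidity but not necessary, and it characterizes joint rigidity in the plane.

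We have not classified the exceptional positions, such as those of Example 10. Describing them for broadcast schedules would help in designing regular sensor layouts.
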